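\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\calA}{\mathcal{A}}
\newcommand*{\calG}{\mathcal{G}}
\newcommand*{\calK}{\mathcal{K}}
\newcommand*{\calX}{\mathcal{X}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Piv}{Piv}
\newcommand*{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title[The exact tail profile for sampling without replacement]{The exact tail profile of suprema in sampling without replacement beyond the Gaussian range}
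\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the upper tail of the supremum of an arbitrary empirical process under sampling without replacement, up to a factor $1\pm\eps$ in the exponent and a subgaussian shift of the argument. This replaces Bennett's function in an inequality of Polaczyk by a profile which is optimal for each class of functions separately. We also obtain explicit bounds which imply that inequality with better constants and can improve its exponent by an unbounded factor.
\end{abstract}
\maketitle

\section{Preliminaries}
This note concerns the upper tails of suprema of empirical processes built on a uniform sample without replacement. Estimates of such tails are a basic tool in transductive learning~\cite{TBK,Yang}. Polaczyk~\cite{Pol} proved that they obey a Bennett-type inequality around the mean, as they do for independent samples~\cite{Tal,Bou}. Bennett's function describes the worst class with a given variance, and for a particular class it may be far from the truth. We identify the function which takes its place for each individual class, and we prove matching upper and lower bounds.

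\subsection{Organization of this paper}
Notation is fixed below. Section~\ref{sec:profile} contains the main theorem and its comparison with earlier work. Section~\ref{sec:explicit} gives bounds with numerical constants for classes bounded from above. The two propositions behind these results are proved in Section~\ref{sec:proofs}. An elementary lemma and an example are left to the appendices.

\subsection{Basic notation}
Let $1\le m\le n$ and let $I_1,\ldots,I_n$ be a uniformly random ordering of $[n]=\{1,\ldots,n\}$. The sample is $\xi=\{I_1,\ldots,I_m\}$. Fix a nonempty bounded set $\calX\subset\RR^n$. Taking its closure changes none of the quantities below, so we assume that $\calX$ is compact. For $U\subset[n]$ put
\[
 x(U)=\sum_{j\in U}x_j,\qquad F(U)=\sup_{x\in\calX}x(U),\qquad
 Z=F(\xi)=\sup_{x\in\calX}\sum_{k=1}^m x_{I_k}.
\]
For real $u\ge1$ let
\[
 \Sigma_u^2=\sup_{x\in\calX}\sum_{k\le\min(um,n)}x_{I_k}^2,\qquad
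 V(u)=\EE\Sigma_u^2,\qquad \Sigma^2=\Sigma_1^2 .
\]
With $|x|$ denoting the Euclidean norm, we have
\begin{equation}\label{eq:V}
 \frac mn\sup_{x\in\calX}|x|^2\le\EE\Sigma^2\le V(u)\le u\EE\Sigma^2 .
\end{equation}
The last inequality holds because a sum over $\ell\ge m$ indices is $\ell/m$ times the average of its subsums over $m$ indices. We write $Z'$ and $\widetilde\Sigma^2$ for the analogues of $Z$ and $\Sigma^2$ in sampling with replacement. Hoeffding's comparison~\cite{Hoe} gives $\EE\Sigma^2\le\EE\widetilde\Sigma^2$, cf.~\cite[Lemma~2.1]{Pol}.

\section{Sampling without replacement -- the exact profile}\label{sec:profile}
The inequality we set out to improve is~\cite[Theorem~2.2]{Pol}: if $\calX\subset[-1,1]^n$, then
\begin{equation}\label{eq:Pol}
 \forall\;t\ge0\qquad
 \PP(Z\ge\EE Z+t)\le2\exp\Bigl(-\frac t{36}\log\Bigl(1+\frac t{46\EE\widetilde\Sigma^2}\Bigr)\Bigr).
\end{equation}

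To define the new profile, continue drawing after time $m$ and allow later draws to be added to the sample for a price. For $k>m$ and $K\subset\{m+1,\ldots,n\}$, the prices are
\[
 w_k=1+\log\frac km,\qquad w(K)=\sum_{k\in K}w_k .
\]
The largest value of the supremum available with a budget $p>0$ is
\[
 Z_p=\max\Bigl\{\,\sup_{x\in\calX}\sum_{k\in[m]\cup K}x_{I_k}\;\colon\;
 K\subset\{m+1,\ldots,n\},\ |K|\le m,\ w(K)\le p\,\Bigr\}.
\]
Let $\mu_p$ be any median of $Z_p$. Our main result says that this typical value of $Z_p$ is essentially the level which $Z$ reaches with probability $e^{-p}$.

\begin{theorem}\label{T:main}
For every $\eps\in(0,1)$ there is a constant $C_\eps$, depending on $\eps$ only, such that for all $m\le n$, all nonempty bounded $\calX\subset\RR^n$ and all $p>0$,
\begin{align}
 \PP\Bigl(Z>\mu_p+C_\eps\sqrt{p\EE\Sigma^2}\Bigr)&\le C_\eps\, e^{-(1-\eps)p},\label{eq:upper}\\
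 \PP\Bigl(Z\ge\mu_p-C_\eps\sqrt{p\EE\Sigma^2}\Bigr)&\ge\tfrac14\, e^{-(1+\eps)p}.\label{eq:lower}
\end{align}
\end{theorem}

The class need not be centered or symmetric, and no bound on the size of the coordinates enters. Versions with explicit constants are~\eqref{eq:lower-explicit} and~\eqref{eq:upper-explicit} below.

\begin{remark}
Since $\mu_p$ appears with coefficient one in both bounds, the theorem describes deviations from the mean. Put $t=\mu_p-\EE Z$ and consider any sequence of problems along which $p\to\infty$ and $t/\sqrt{p\EE\Sigma^2}\to\infty$. Then, for every fixed $\delta>0$,
\[
 \PP\bigl(Z\ge\EE Z+(1+\delta)t\bigr)\le e^{-(1-o(1))p},\qquad
 \PP\bigl(Z\ge\EE Z+(1-\delta)t\bigr)\ge e^{-(1+o(1))p},
\]
however small $t$ may be in comparison with $\EE Z$.

If instead $t=O(\sqrt{p\EE\Sigma^2})$, then~\eqref{eq:upper} is a subgaussian bound, and we do not claim that it is optimal for every class. The shift in~\eqref{eq:upper} cannot be of smaller order in general. Indeed, let $n=2m$ and let $\calX$ consist of one vector of signs with sum zero. Then $0\le Z_p-Z\le p$ and $\Sigma^2=m$, while $Z/\sqrt m$ has a nondegenerate normal limit.
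\end{remark}

\begin{remark}
Besides~\eqref{eq:Pol}, the closest results for $Z$ are those of Tolstikhin--Blanchard--Kloft~\cite{TBK} and Yang~\cite[Theorem~4.1]{Yang}. The former give a Bennett bound above $\EE Z'$ and a subgaussian bound with variance factor of order $\sup_x|x|^2$. The latter is a Bernstein-type bound above $\EE Z$. All of them are upper bounds in terms of a few means and variances. Appendix~\ref{sec:example} shows that any estimate of this kind, even one with optimal constants, can miss the true exponent by an unbounded factor.

Two-sided estimates are known for sums of independent real variables~\cite{HMS} and, under regularity assumptions on the variables, for moments of suprema~\cite{LS}. They hold up to constant multiples of the variable itself, so they do not see deviations of smaller order than its mean. We are not aware of an earlier counterpart of~\eqref{eq:lower} for general classes.
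\end{remark}

Theorem~\ref{T:main} rests on two propositions, which are proved in Section~\ref{sec:proofs}. The first says that an event of probability $e^{-q}$ can be imitated with a budget of about $q$.

\begin{proposition}\label{P:coupling}
Let $\calA$ be a nonempty family of $m$-element subsets of $[n]$ and write $\PP(\xi\in\calA)=e^{-q}$. Let $L>0$ and $u=e^{L+1}$. On one probability space one can construct a uniform ordering $I_1,\ldots,I_n$ and random elements $\eta\in\calA$, $x\in\calX$, $D\ge0$ and $K\subset\{m+1,\ldots,n\}$ with $|K|\le m$, such that
\begin{equation}\label{eq:decomp}
 F(\eta)\le\sum_{k\in[m]\cup K}x_{I_k}+D
\end{equation}
and
\begin{equation}\label{eq:three}
 \EE D\le9\sqrt{qV(u)},\qquad \EE|K|\le\frac qL,\qquad
 \EE\bigl(w(K)-q\bigr)_+\le\sqrt q+\frac{3q}L .
\end{equation}
\end{proposition}

The second goes in the opposite direction.

\begin{proposition}\label{P:lower}
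Let $L\ge1$, $u=e^{L+1}$ and $p>0$. Then
\begin{equation}\label{eq:lower-explicit}
 \PP\Bigl(Z\ge\mu_p-6\sqrt{pV(u)}\Bigr)\ge\frac14\exp\Bigl(-p-\frac{1+2\log(1+L)}L\,p\Bigr).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Fix $L\ge1$ and put $u=e^{L+1}$, $s=\sqrt{pV(u)}$. We claim that
\begin{equation}\label{eq:upper-explicit}
 \PP(Z>\mu_p+36s)\le\exp\Bigl(2L-\frac{L}{L+14}\,p\Bigr).
\end{equation}
Let $\calA$ be the family of $m$-element sets $U$ with $F(U)>\mu_p+36s$. We may assume that it is nonempty, and we apply Proposition~\ref{P:coupling} to it.

Suppose that $q+4\sqrt q+12q/L\le p$. Then $\EE D\le 9s$. A nonnegative variable with mean at most $a$ exceeds $4a$ with probability strictly less than $1/4$. Hence, by~\eqref{eq:three}, with probability greater than $1/2$ we have both $D\le36s$ and $w(K)\le p$. On this event~\eqref{eq:decomp} gives $Z_p\ge F(\eta)-D>\mu_p$, which is impossible for a median. Therefore
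\[
 p<q+4\sqrt q+\frac{12q}L\le\Bigl(1+\frac{14}L\Bigr)q+2L,
\]
and~\eqref{eq:upper-explicit} follows.

Now choose $L$ so large that $\max\{14,\,1+2\log(1+L)\}\le\eps L$. By~\eqref{eq:V}, the bounds~\eqref{eq:upper-explicit} and~\eqref{eq:lower-explicit} give the theorem with $C_\eps=\max\{e^{2L},36e^{(L+1)/2}\}$.
\end{proof}

\section{Explicit bounds for classes bounded from above}\label{sec:explicit}
Suppose that all coordinates are at most one. A budget $p$ buys at most $p$ draws, and at most $p/(1+\log u)$ of them come after time $um$. Thus
\[
 Z_p\le Z+\sqrt p\,\Sigma_u+\frac p{1+\log u}.
\]
A tail bound of the same shape, with numerical constants, follows directly from Proposition~\ref{P:coupling}.

\begin{theorem}\label{T:explicit}
If $\calX\subset(-\infty,1]^n$, then
\[
 \forall\;p>0,\ u>e\qquad
 \PP\Bigl(Z\ge\EE Z+9\sqrt{pV(u)}+\frac p{\log u-1}\Bigr)\le e^{-p}.
\]
\end{theorem}

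\begin{proof}
Put $L=\log u-1$ and $t=9\sqrt{pV(u)}+p/L$. Let $\calA$ consist of the $m$-element sets on which $F\ge\EE Z+t$, and assume that it is nonempty. By~\eqref{eq:decomp}, $\EE Z+t\le Z+|K|+D$. Taking expectations we get $t\le9\sqrt{qV(u)}+q/L$, that is, $q\ge p$.
\end{proof}

Bennett's function corresponds to the fastest growth of $V$ allowed by~\eqref{eq:V}. In this way we recover~\eqref{eq:Pol} with a smaller variance, smaller constants and no prefactor.

\begin{corollary}\label{C:Bennett}
If $\calX\subset(-\infty,1]^n$ and $\calX\ne\{0\}$, then
\[
 \forall\;t\ge0\qquad
 \PP(Z\ge\EE Z+t)\le\exp\Bigl(-\frac t{10}\log\Bigl(1+\frac t{35\EE\Sigma^2}\Bigr)\Bigr).
\]
\end{corollary}

\begin{proof}
For $t>0$ let $z=\log(1+t/(35\EE\Sigma^2))$, $p=tz/10$ and $u=e^{1+z/2}$. Then $p/(\log u-1)=t/5$. By~\eqref{eq:V} and $z\le2\sinh(z/2)$,
\[
 pV(u)\le\frac{et^2}{350}\cdot\frac{ze^{z/2}}{e^z-1}\le\frac{et^2}{350}.
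\]
As $9\sqrt{e/350}<4/5$, the claim follows from Theorem~\ref{T:explicit}.
\end{proof}

\begin{remark}
When $V$ grows sublinearly, Theorem~\ref{T:explicit} allows a much larger $u$. In Appendix~\ref{sec:example} this improves the exponent of~\eqref{eq:Pol} from order $t\log\log m$ to order $t\log m$.
\end{remark}

\section{Proof of Propositions~\ref{P:coupling} and~\ref{P:lower}}\label{sec:proofs}
For Proposition~\ref{P:coupling} we couple a conditioned sample with an unconditioned one, draw by draw. This follows Marton's method~\cite{Mar}; see Samson~\cite{Sam} for related transport inequalities on permutations and slices. Each step is decided by a race of exponential clocks, and the same clocks then order the rest of the population. The idea that relative entropy controls the logarithm of the winner's rank in such a race comes from the Poisson functional representation of Li--El~Gamal~\cite{LEG}.

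Define
\[
 \varphi(z)=\begin{cases}-\log z,&0<z<1,\\ 1/z-1,&z\ge1,\end{cases}
 \qquad \kappa(z)=\log z+\varphi(z),
\]
and note that $\kappa(z)\ge\max\{0,\log z-1\}$. The estimates needed for a single draw are collected in the next lemma, proved in Appendix~\ref{sec:lemma}.

\begin{lemma}\label{L:step}
Let $B$ be a set with $r$ elements and let $h\colon B\to[0,\infty)$ satisfy $\sum_ih(i)=r$. Let $Y$ have law $h/r$, and put $H=h(Y)$, $d=\EE\log H$. Then
\[
 \EE\frac1r\sum_{i\in B}\Bigl(1-\frac{h(i)}H\Bigr)_+^2\le4d,\qquad
 \EE\varphi(H)\le0,\qquad \EE\varphi(H)^2\le2d .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{P:coupling}]
In Steps 1--5 we assume that $m\le n/2$.

\smallskip\noindent\emph{Step 1: the construction.}
Let $\nu$ be the law of an ordered sample of size $m$, conditioned on its underlying set belonging to $\calA$. Given an initial segment $(y_1,\ldots,y_{l-1})$ of positive $\nu$-probability, put
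\[
 B_l=[n]\setminus\{y_1,\ldots,y_{l-1}\},\qquad r_l=n-l+1,\qquad
 h_l(j)=r_l\,\nu(y_l=j\mid y_1,\ldots,y_{l-1}).
\]
Define a Markov kernel on $B_l$ by
\[
 Q_l(i,j)=\frac{(h_l(j)-h_l(i))_+}{r_l}\quad(j\ne i),\qquad Q_l(i,i)=1-\sum_{j\ne i}Q_l(i,j),
\]
and set $Q_l(i,j)=0$ for $j\notin B_l$. Since $\sum_jh_l(j)=r_l$, the diagonal entries are nonnegative, and for $j\in B_l$,
\begin{equation}\label{eq:columns}
 \sum_{i\in B_l}Q_l(i,j)=1+\frac1{r_l}\sum_{i\in B_l}\bigl(h_l(j)-h_l(i)\bigr)=h_l(j).
\end{equation}

Take a uniform ordered sample $I_1,\ldots,I_m$ and, independently, i.i.d.\ standard exponential variables $X_{lj}$, $l\in[m]$, $j\in[n]$. List the elements $j\notin\xi$ as $I_{m+1},\ldots,I_n$ in increasing order of $\min_lX_{lj}$. Then $I_1,\ldots,I_n$ is a uniform ordering.

We define $J_l$ and $Y_l$ recursively for $l\in[m]$, with $B_l,h_l,Q_l$ evaluated at $Y_{<l}=(Y_1,\ldots,Y_{l-1})$. Write $\xi_{l-1}=\{I_1,\ldots,I_{l-1}\}$ and $\eta_{l-1}=\{Y_1,\ldots,Y_{l-1}\}$. If $I_l\notin\eta_{l-1}$, let $J_l=I_l$. Otherwise let $J_l$ be the image of $I_l$ under the increasing bijection from $\eta_{l-1}\setminus\xi_{l-1}$ onto $\xi_{l-1}\setminus\eta_{l-1}$. Given the previous steps, $J_l$ is uniform on $B_l$. Let $Y_l$ be the index $j$ minimizing $X_{lj}/Q_l(J_l,j)$, with division by zero giving $+\infty$. Given $J_l$ and the previous steps, $Y_l$ has law $Q_l(J_l,\cdot)$. Consequently,
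\[
 \PP(J_l=i_l,\ Y_l=y_l\text{ for all }l\le m)=\prod_{l=1}^m\frac{Q_l(i_l,y_l)}{r_l}.
\]
By~\eqref{eq:columns}, $Y=(Y_1,\ldots,Y_m)$ has law $\nu$, so $\eta=\{Y_1,\ldots,Y_m\}\in\calA$. Put $H_l=h_l(Y_l)$. The same formula gives
\begin{equation}\label{eq:reverse}
 \PP(J_l=i\mid Y)=\frac{Q_l(i,Y_l)}{H_l}=\frac1{r_l}\Bigl(1-\frac{h_l(i)}{H_l}\Bigr)_+,\qquad i\in B_l\setminus\{Y_l\}.
\end{equation}
We always have $J_l\in\xi$, and $I_l\notin\eta$ forces $J_l=I_l\ne Y_l$. Hence
\begin{equation}\label{eq:diff}
 \eta\setminus\xi\subset\{Y_l\colon J_l\ne Y_l\},\qquad
 \xi\setminus\eta\subset\{J_l\colon J_l\ne Y_l\}.
\end{equation}

Choose $x\in\calX$, as a function of $\eta$, so that $x(\eta)=F(\eta)$. Let $k_l$ be the position of $Y_l$ in the ordering, i.e., $I_{k_l}=Y_l$. Set
\[
 K=\{k_l\colon k_l>m,\ H_l>u\},\qquad
 D=\sum_{l=1}^m\bigl(|x_{J_l}|+|x_{Y_l}|\ind{H_l\le u}\bigr)\ind{J_l\ne Y_l}.
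\]
Then $|K|\le m$, and~\eqref{eq:decomp} follows from~\eqref{eq:diff} and $x(\eta)=x(\xi)+x(\eta\setminus\xi)-x(\xi\setminus\eta)$.

\smallskip\noindent\emph{Step 2: entropy estimates.}
On its support, $\nu$ has density $e^q$ with respect to the uniform law, so $\sum_l\log H_l=q$. The variables $d_l=\EE[\log H_l\mid Y_{<l}]$ therefore satisfy $\EE\sum_ld_l=q$. We apply Lemma~\ref{L:step} conditionally on $Y_{<l}$. Its first estimate, \eqref{eq:reverse} and the Cauchy--Schwarz inequality show that for any nonnegative functions $f_l(i)$ of $Y$,
\begin{equation}\label{eq:CS}
 \EE\sum_{l=1}^mf_l(J_l)\ind{J_l\ne Y_l}\le2\sqrt q\,\Bigl(\EE\sum_{l=1}^m\frac1{r_l}\sum_{i\in B_l}f_l(i)^2\Bigr)^{1/2}.
\end{equation}
Its second estimate gives
\[
 \sum_l\kappa(H_l)-q=\sum_l\varphi(H_l)\le\Gamma:=\sum_l\bigl(\varphi(H_l)-\EE[\varphi(H_l)\mid Y_{<l}]\bigr).
\]
Here $\Gamma$ is a sum of martingale differences, so $\EE\Gamma=0$, and $\EE\Gamma^2\le2q$ by the third estimate. Since $\EE\Gamma_+=\frac12\EE|\Gamma|$, we obtain
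\begin{equation}\label{eq:kappa}
 \EE\sum_l\kappa(H_l)\le q,\qquad \EE\Bigl(\sum_l\kappa(H_l)-q\Bigr)_+\le\sqrt q .
\end{equation}

\smallskip\noindent\emph{Step 3: the positions.}
Let $\calG$ be the $\sigma$-field generated by $I_1,\ldots,I_m$ and $Y$. It determines $x$ and all $J_l,H_l$. We claim that
\begin{equation}\label{eq:rank}
 \EE[k_l\mid\calG]\le(2+H_l)m .
\end{equation}
Conditioning on $\calG$ only prescribes the winner of the race in each row of $(X_{lj})$. By the lack of memory property, conditionally on $\calG$ we may write
\[
 X_{lj}=Q_l(J_l,j)\,\zeta_l+X'_{lj}\ind{j\ne Y_l},
\]
where all $\zeta_l,X'_{lj}$ are independent standard exponential variables.

If $Y_l\in\xi$, then $k_l\le m$. Otherwise $J_l\ne Y_l$, so $X_{lY_l}\le\zeta_lH_l/r_l$. An element $j\notin\xi\cup\eta$ can then precede $Y_l$ only if $X'_{l'j}\le\zeta_lH_l/r_l$ for some $l'\in[m]$. There are at most $m(n-m)\le mr_l$ such pairs $(l',j)$, and for each of them this inequality has conditional probability at most $H_l/r_l$. As $|\xi\cup\eta|\le2m$, we get~\eqref{eq:rank}.

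\smallskip\noindent\emph{Step 4: the size and price of $K$.}
Let $N=|\{l\colon H_l>u\}|$. Since $\kappa(z)\ge L$ for $z>u$, \eqref{eq:kappa} gives $\EE|K|\le\EE N\le q/L$. For $k_l\in K$, the inequality $1+\log z\le z$ yields
\[
 w_{k_l}=\log H_l+1+\log\frac{k_l}{mH_l}\le\kappa(H_l)+1+\frac{k_l}{mH_l}.
\]
Thus
\[
 w(K)\le\sum_{l=1}^m\kappa(H_l)+\sum_{l\colon H_l>u}\Bigl(1+\frac{k_l}{mH_l}\Bigr).
\]
By~\eqref{eq:rank} and $u>2$, the last sum has mean at most $3\EE N\le3q/L$. Together with~\eqref{eq:kappa}, this proves the third bound in~\eqref{eq:three}.

\smallskip\noindent\emph{Step 5: the remainder $D$.}
Let $\ell=\lfloor um\rfloor\ge2m$. On $\{H_l\le u\}$, \eqref{eq:rank} gives $\EE[k_l-1\mid\calG]\le2\ell$, whence $\PP(k_l\le4\ell\mid\calG)\ge1/2$. Splitting the first $4\ell$ draws into four groups, we find
\[
 \EE\sum_lx_{Y_l}^2\ind{H_l\le u}\le2\EE\sum_{k\le\min(4\ell,n)}x_{I_k}^2\le8V(u).
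\]
Moreover, $r_l\ge n/2$ and~\eqref{eq:V} give $\sum_l|x|^2/r_l\le2V(u)$. Apply~\eqref{eq:CS} once with $f_l(i)=|x_i|$ and once with $f_l(i)=|x_{Y_l}|\ind{H_l\le u}$. The result is
\[
 \EE D\le(2\sqrt2+4\sqrt2)\sqrt{qV(u)}\le9\sqrt{qV(u)}.
\]

\smallskip\noindent\emph{Step 6: the case $m>n/2$.}
We take $K=\emptyset$. If $m=n$, then $\eta=\xi$ and $D=0$ will do. Otherwise perform the coupling of Step~1 with sample size $n-m$ and the family of complements of members of $\calA$, for which $q$ is the same. Let $\xi$ and $\eta$ be the complements of the two resulting samples, and reverse the ordering so that $\xi$ comes first. Choose $x$ as a function of $\eta$ with $x(\eta)=F(\eta)$. By~\eqref{eq:diff}, inequality~\eqref{eq:decomp} holds with
\[
 D=\sum_{l=1}^{n-m}\bigl(|x_{J_l}|+|x_{Y_l}|\bigr)\ind{J_l\ne Y_l}.
\]
Since $\sum_{l\le n-m}1/r_l\le1$, \eqref{eq:CS} and~\eqref{eq:V} give $\EE D\le4\sqrt q\,\sup_{x\in\calX}|x|\le4\sqrt{2qV(u)}$.
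\end{proof}

For the lower bound we exchange the purchased elements for random elements of the sample, and bound the density of the resulting set. The point is to arrange that the purchased elements can be recovered from the enlarged sample in few ways. This count is in the spirit of the minimal fragment argument of Park--Pham~\cite{PP}.

\begin{proof}[Proof of Proposition~\ref{P:lower}]
We may assume that $V(u)>0$, as otherwise $\calX=\{0\}$. Put
\[
 s=\sqrt{pV(u)},\qquad \rho=2\sqrt{LV(u)/p},\qquad
 \Omega=\{Z_p\ge\mu_p,\ \Sigma_u^2\le4V(u)\}.
\]
By Markov's inequality, $\PP(\Omega)\ge1/4$. Consider the deterministic family
\[
 \calK=\bigl\{K\subset\{m+1,\ldots,n\}\colon |K|\le\min(m,p/L),\ w(K)\le p\bigr\},
\]
which is closed under taking subsets. Write $I_K=\{I_k\colon k\in K\}$. Among the sets $I_K$, $K\in\calK$, let $M$ be one maximizing
\[
 F(\xi\cup M)-\rho|M|.
\]
Given the ordering, choose a uniformly random subset $R\subset\xi$ with $|R|=|M|$. Set $U=\xi\cup M$ and $\eta=U\setminus R$, so that $|\eta|=m$.

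\smallskip\noindent\emph{Step 1: $F(\eta)$ is large on $\Omega$.}
Take a set of indices and a vector attaining $Z_p$, and discard the purchased indices $k\le um$. There are at most $p$ of them, so the sum drops by at most $\sqrt p\,\Sigma_u\le2s$. Each remaining index costs more than $L$, so these indices form a member of $\calK$. By the choice of $M$,
\[
 F(U)\ge\mu_p-2s-\rho p/L\ge\mu_p-4s .
\]
Removing $R$ lowers $F$ by at most $\sqrt{|R|}\,\Sigma\le2s$. Hence
\begin{equation}\label{eq:value}
 F(\eta)\ge\mu_p-6s\quad\text{on }\Omega .
\end{equation}

\smallskip\noindent\emph{Step 2: locating $M$ inside $U$.}
For any $W\subset[n]$ let
\[
 \Piv(W)=\{j\in W\colon F(W\setminus\{j\})\le F(W)-\rho\}.
\]
This set depends on $W$ alone. Comparing $M$ with $M\setminus\{j\}$ shows that $M\subset\Piv(U)$. If $x$ attains $F(U)$, then $x_j\ge\rho$ for every $j\in\Piv(U)$. On $\Omega$, at most $\Sigma^2/\rho^2\le p/L$ such elements lie in $\xi$. Since also $|M|\le p/L$, we conclude that
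\begin{equation}\label{eq:piv}
 M\subset\Piv(U),\qquad |\Piv(U)|\le a:=\lfloor2p/L\rfloor\qquad\text{on }\Omega .
\end{equation}

\smallskip\noindent\emph{Step 3: the size of $\calK$.}
For $0\le j\le m$, let $N_j$ be the number of $j$-element members of $\calK$. With $\theta=1+1/L$,
\[
 \sum_{k>m}e^{-\theta w_k}\le\frac1e\int_m^\infty\Bigl(\frac mz\Bigr)^\theta dz=\frac{mL}e .
\]
We also have $j!\binom mj\ge(m!)^{j/m}\ge(m/e)^j$. Therefore
\begin{equation}\label{eq:count}
 N_j\le\sum_{|K|=j}e^{\theta(p-w(K))}\le\frac{e^{\theta p}}{j!}\Bigl(\frac{mL}e\Bigr)^j\le e^{\theta p}L^j\binom mj .
\end{equation}

\smallskip\noindent\emph{Step 4: the density of $\eta$.}
Fix an $m$-element set $y$ and $j\le\min(m,n-m)$. We count the values of $(\xi,M,R)$ which can occur on $\Omega\cap\{\eta=y,\ |M|=j\}$. There are at most $\binom{n-m}j$ choices of $R\subset[n]\setminus y$, and each determines $U=y\cup R$. By~\eqref{eq:piv} there are then at most $\binom aj$ choices of $M$, and each determines $\xi=U\setminus M$.

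Given $\xi$, the positions of a fixed $j$-element subset of $[n]\setminus\xi$ form a uniformly random $j$-element subset of $\{m+1,\ldots,n\}$. The fixed set can equal $M$ only if these positions form a member of $\calK$. So each value of $(\xi,M,R)$ has probability at most
\[
 \binom nm^{-1}\cdot N_j\binom{n-m}j^{-1}\cdot\binom mj^{-1}.
\]
Summing over these values and over $j$, and using~\eqref{eq:count}, we get
\[
 \PP(\Omega\cap\{\eta=y\})\le\binom nm^{-1}e^{\theta p}\sum_j\binom ajL^j
 \le e^{\theta p}(1+L)^{2p/L}\,\PP(\xi=y).
\]
Finally, sum over all $y$ with $F(y)\ge\mu_p-6s$. By~\eqref{eq:value},
\[
 \tfrac14\le\PP(\Omega)\le e^{\theta p}(1+L)^{2p/L}\,\PP(Z\ge\mu_p-6s),
\]
which is~\eqref{eq:lower-explicit}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{L:step}}\label{sec:lemma}
For $a>0$ and $b\ge0$ we have $(a-b)_+^2/a\le4(\sqrt a-\sqrt b)_+^2$. Hence the first expectation is at most
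\[
 \frac2{r^2}\sum_{i,j\in B}\bigl(\sqrt{h(j)}-\sqrt{h(i)}\bigr)^2
 =4\Bigl(1-\bigl(\EE H^{-1/2}\bigr)^2\Bigr)\le4(1-e^{-d})\le4d,
\]
where we used Jensen's inequality. The second estimate follows from $\varphi(z)\le1/z-1$ and $\EE H^{-1}\le1$.

For the third, let $g(z)=2(z\log z-z+1)-z\varphi(z)^2$. Then $g(1)=0$, $g'(z)=-\log^2z\le0$ for $z<1$, and $g'(z)=\log z^2-1+z^{-2}\ge0$ for $z>1$. Thus $g\ge0$, and with $0\log0=0$,
\[
 \EE\varphi(H)^2\le\frac2r\sum_{j\in B}\bigl(h(j)\log h(j)-h(j)+1\bigr)=2d .
\]

\section{Example}\label{sec:example}
We give two classes which the usual parameters do not distinguish, but whose tail exponents have different orders. Let $m\to\infty$, $n=m^6$ and $t=\log^2m$. Split $[n]$ into $m^4$ blocks of size $m^2$, and fix a set $G\subset[n]$ of size $m^5$. Put
\[
 \calX_1=\{\mathbf 1_A\colon|A|=m,\ A\text{ lies in one block}\},\qquad
 \calX_2=\{\mathbf 1_A\colon|A|=m,\ A\subset G\}.
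\]
All these vectors are rearrangements of one another, and for both classes $Z=\Sigma^2$ and $Z'=\widetilde\Sigma^2$. The means of these four variables equal $1$ for $\calX_2$. For $\calX_1$, counting pairs of draws in a common block shows that they lie in $[1,1+m^{-2}]$.

For $\calX_2$, the variable $Z=|\xi\cap G|$ is hypergeometric. For $j\sim t$ we have $\PP(Z=j)\sim e^{-1}/j!$ and $\PP(Z\ge j)\le1/j!$, so
\[
 -\log\PP(Z\ge\EE Z+t)\sim t\log t=2t\log\log m .
\]
Consider any general upper bound on $\PP(Z\ge\EE Z+t)$ which depends on the class only through the four means above and suprema of permutation invariant seminorms of its vectors, and is nondecreasing in them. Being valid for $\calX_2$, it cannot give an exponent larger than $(2+o(1))t\log\log m$ for $\calX_1$.

Now take $\calX_1$ and $p=\alpha t\log m$, with $\alpha>0$ fixed. We show that $\mu_p\sim\alpha t/3$. By Chebyshev's inequality, with probability tending to one the first $m^4\log^3m$ draws contain more than $\alpha t$ points of the first block. Each of them lies in the sample or costs at most $(3+o(1))\log m$. Hence $Z_p\ge(1-o(1))\alpha t/3$ with probability tending to one.

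Conversely, fix $\gamma\in(0,1)$ and an integer $j>4/\gamma$. The probability that some block contains $j$ of the first $m^{4-\gamma}$ draws is at most $m^{4-\gamma j}\to0$. Every later draw costs at least $(3-\gamma)\log m$. Hence $Z_p\le j+\alpha t/(3-\gamma)$ with probability tending to one. As $\gamma$ is arbitrary, $\mu_p\sim\alpha t/3$.

Since $\sqrt{p\EE\Sigma^2}=O(\log^{3/2}m)=o(t)$, we may apply~\eqref{eq:upper} with $\alpha<3$ and~\eqref{eq:lower} with $\alpha>3$. This gives the exact asymptotics for $\calX_1$:
\[
 -\log\PP(Z\ge\EE Z+t)\sim3t\log m .
\]
No single vector accounts for this tail, because $\PP(x(\xi)\ge t)\le m^{-4t}$ for each $x\in\calX_1$. Finally, $V(m)\le1+\binom{m^2}2m^{-4}\le3/2$, so Theorem~\ref{T:explicit} with $u=m$ already gives an exponent of the correct order $t\log m$.

\end{document}
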